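\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Gaussian-type covariance formula for records from arbitrary partial comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider finitely many independent and identically distributed (i.i.d.) continuous random variables, and call an observation a record if it exceeds every observation in a prescribed comparison set. With no assumption on the comparison sets, we prove that the record indicators satisfy a covariance formula of the same form as the Gaussian interpolation formula. They are therefore associated, negatively associated or independent as soon as their pairwise correlations are nonnegative, nonpositive or zero, and we describe the comparison sets for which each case occurs. In particular, the record events of any finite partial order are associated, which strengthens the Bj\"orner--Wachs inequality for linear extensions.

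The proof rests on a covariance identity obtained by inserting a term into an i.i.d.\ sequence. The same identity shows that, for an i.i.d.\ sequence with any law in a measurably partially ordered space, the Pareto record values are associated and the strong record values are negatively associated.

\vspace{0.1in}\noindent\textbf{Key words:} Records, partial comparisons, association, covariance identities, linear extensions, multivariate records.

\vspace{0.1in}\noindent\textbf{AMS 2020 Subject Classification:} Primary: 60E15, 60G70; Secondary: 60C05, 06A07, 60G55.
\end{abstract}

\section{Introduction}\label{intro}
Much of classical record theory follows from one fact: in an i.i.d.\ continuous sequence the record events are independent (see R\'enyi (1962) and Nevzorov (2001)). Ganesan (2018) considered records for which each observation is compared with only some of its predecessors. He showed that independence survives along a subsequence whose comparison sets are nested and contain the earlier indices of the subsequence. For general comparison sets, some pairs of record events are positively correlated and others negatively, and the question is what takes the place of independence.

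Our answer is that the dependence is governed by the pairwise covariances, in the same way as for a Gaussian vector. Let \(G,G'\) be independent centred Gaussian vectors with covariance matrix \(\Sigma\) and let \(G_t = tG+\sqrt{1-t^2}\,G'.\) For smooth functions \(f,g\) with bounded derivatives,
\begin{equation}\label{gauss}
\cov(f(G),g(G)) = \sum_{i,j}\Sigma_{ij}\int_0^1 \EE\left[\partial_i f(G)\,\partial_j g(G_t)\right]dt
\end{equation}
(see Houdr\'e, P\'erez-Abreu and Surgailis (1998)). This formula contains the theorems that Gaussian variables with nonnegative correlations are associated (Pitt (1982)) and that those with nonpositive correlations are negatively associated (Joag-Dev and Proschan (1983)). No such formula holds for general events, which can be pairwise independent without being independent. Theorem~\ref{thm_main} below shows that one does hold for record events, for every choice of comparison sets.

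\subsection*{Records from arbitrary comparisons}
Let \(X_1,\ldots,X_n\) be independent, where \(X_i\) has distribution function \(F^{\lambda_i}\) for a continuous distribution function \(F\) and weights \(\lambda_i>0.\) Equal weights give the i.i.d.\ case, and general weights give the \(F^{\alpha}\)-scheme of record theory (Nevzorov (2001)). We write \([n]=\{1,\ldots,n\}\) and \(\lambda(S)=\sum_{i\in S}\lambda_i.\)

For each \(i\) fix any comparison set \(\cC(i)\subseteq [n]\setminus\{i\}\) and put \(\cN(i):=\cC(i)\cup\{i\}.\) We do not require \(\cC(i)\) to consist of earlier indices, so local maxima on a graph are included. The record events and the record set are
\[
A_i := \{X_i>X_j \text{ for all } j\in\cC(i)\}, \qquad \cR:=\{i: A_i \text{ occurs}\},
\]
and we let
\[
p_i:=\PP(A_i)=\frac{\lambda_i}{\lambda(\cN(i))},\qquad \Gamma_{ij}:=\PP(A_i\cap A_j)-p_ip_j.
\]
We say that a pair \((i,j),\) possibly with \(i=j,\) is
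\begin{itemize}
\item \emph{attracting} if \(i\notin\cC(j),\) \(j\notin\cC(i)\) and \(\cC(i)\cap\cC(j)\neq\emptyset;\)
\item \emph{repelling} if \(i\in\cC(j)\) and \(\cC(i)\not\subseteq\cC(j),\) or if the same holds with \(i\) and \(j\) interchanged;
\item \emph{neutral} otherwise.
\end{itemize}
For a real function \(f\) on the subsets of \([n],\) let \(D_if(S):=f(S\cup\{i\})-f(S\setminus\{i\}).\) Our main result is the following.

\begin{Theorem}\label{thm_main}
For any comparison sets and weights, there are pairs \((\xi_{ij},\zeta_{ij}),\) \(i,j\in[n],\) of random subsets of \([n]\) such that for all real functions \(f,g\) on the subsets of \([n],\)
\begin{equation}\label{main}
\cov(f(\cR),g(\cR)) = \sum_{i,j\in[n]}\Gamma_{ij}\,\EE\left[D_if(\xi_{ij})\,D_jg(\zeta_{ij})\right].
\end{equation}
The law of \((\xi_{ij},\zeta_{ij})\) does not depend on \(f,g\) or \(F.\) Moreover, \(\Gamma_{ij}\) is positive, negative or zero according as \((i,j)\) is attracting, repelling or neutral.
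\end{Theorem}

Throughout, increasing means nondecreasing. A finite family of random variables is \emph{associated} if any two bounded increasing functions of the family have nonnegative covariance. It is \emph{negatively associated} if any two bounded increasing functions of disjoint subfamilies have nonpositive covariance. For events, these terms refer to their indicators.

For a set of indices \(\cI\subseteq[n],\) consider the following two conditions:\\
\((b1)\) If \(i,j\in\cI\) and \(i\in\cC(j),\) then \(\cC(i)\subseteq\cC(j).\)\\
\((b2)\) If \(i,j\in\cI\) are distinct and \(\cC(i)\cap\cC(j)\neq\emptyset,\) then \(i\in\cC(j)\) or \(j\in\cC(i).\)

\begin{Theorem}\label{thm_class}
(i) Let \(S,T\subseteq[n]\) and let \(f,g\) be increasing. If \(\Gamma_{ij}\geq 0\) for all \(i\in S,\) \(j\in T,\) then
\begin{equation}\label{corr}
\cov(f(\cR\cap S),g(\cR\cap T))\geq 0.
\end{equation}
If all these \(\Gamma_{ij}\) are nonpositive, the reverse inequality holds. If they all vanish, then \(\cR\cap S\) and \(\cR\cap T\) are independent.

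(ii) The events \(\{A_i\}_{i\in\cI}\) are associated if and only if \((b1)\) holds. They are negatively associated if and only if \((b2)\) holds, and mutually independent if and only if both conditions hold.
\end{Theorem}

Part (i) imposes no condition on pairs outside \(S\times T.\) The hypotheses of Ganesan (2018) imply both \((b1)\) and \((b2),\) so his independence theorem lies in the intersection of the two classes in part (ii). When \(\cI=[n],\) condition \((b1)\) says that the relation \(i\in\cC(j)\) is a strict partial order. When \(\cI=[n]\) and only earlier indices are compared, \((b2)\) says that \(1,\ldots,n\) is a perfect elimination ordering of the graph of comparisons; the graphs with such an ordering are the chordal graphs (Fulkerson and Gross (1965)).

Association has the following combinatorial consequence. Let \(P=([n],\prec)\) be a partially ordered set. For \(S\subseteq[n],\) let \(e_S\) be the number of permutations \(\pi\) of \([n]\) such that \(\pi(i)<\pi(j)\) whenever \(i\prec j\) and \(j\in S.\) Thus \(e_{[n]}\) is the number of linear extensions of \(P.\)

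\begin{Corollary}\label{cor_lin}
For every such \(P\) and all \(S,T\subseteq[n],\) we have \(n!\,e_{S\cup T}\geq e_S\,e_T.\)
\end{Corollary}

Adding one element at a time gives the inequality \(e_{[n]}\geq n!/\prod_j\#\{i: i\preceq j\}\) of Bj\"orner and Wachs (1989), which is an equality for forests. Other proofs of that inequality are in Hammett and Pittel (2008) and Chan, Pak and Panova (2023), and its reading as a correlation inequality for the events \(A_j\) appears in Remark~6.3 of Chan and Pak (2023). When \(S\) and \(T\) are both down-sets, Corollary~\ref{cor_lin} follows from an inequality of Fishburn (1984). These results concern intersections of record events, whereas Theorem~\ref{thm_class} covers all increasing functions of them. For correlation inequalities involving other events of a random permutation, see Shepp (1982) and Johnson, Leader and Long (2020).

The difficulty in Theorem~\ref{thm_class} is that raising \(X_i\) helps \(A_i\) and hinders \(A_j\) whenever \(i\in\cC(j).\) The two usual sufficient conditions also fail. To see this, take four i.i.d.\ variables with \(\cC(1)=\emptyset,\) \(\cC(2)=\{1\}\) and \(\cC(3)=\{1,2\},\) and count how many of the \(24\) orderings lie in each event:
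\[
\begin{array}{c|c|cccc}
\cC(4) & \text{condition} & A_4 & A_2\cap A_4 & A_3\cap A_4 & A_2\cap A_3\cap A_4\\ \hline
\{1\} & (b1) & 12 & 8 & 5 & 3\\
\{2,3\} & (b2) & 8 & 3 & 2 & 1
\end{array}
\]
Given \(A_4,\) the events \(A_2\) and \(A_3\) are negatively correlated in the first row and positively correlated in the second. So the first law violates the FKG lattice condition, and the second is not strongly Rayleigh in the sense of Borcea, Br\"and\'en and Liggett (2009).

\subsection*{Record values in partially ordered spaces}
Comparison sets can also be attached to values instead of indices. Let \(E\) be a measurable space with a partial order \(\preceq\) whose graph is measurable in \(E\times E,\) for example \(\mathbb{R}^d\) with the coordinatewise order. Let \(Z_1,Z_2,\ldots\) be i.i.d.\ in \(E.\) We call \(Z_t\) a \emph{Pareto record} if there is no \(s<t\) with \(Z_t\preceq Z_s,\) and a \emph{strong record} if \(Z_s\prec Z_t\) for all \(s<t.\) Such records have been studied by Goldie and Resnick (1989), Hwang and Tsai (2010) and Fill and Naiman (2020), among others.

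On the real line the two notions agree, and the numbers of record values in disjoint sets are independent (Shorrock (1972)). In a general partial order, each notion keeps one half of this property. For measurable \(S\subseteq E,\) let \(M_{\rm par}(S)\) and \(M_{\rm str}(S)\) be the numbers, possibly infinite, of Pareto records and of strong records in the whole sequence whose values lie in \(S.\)

\begin{Theorem}\label{thm_val}
Let \(Z_1\) have any law on \(E,\) possibly with atoms, and let \(S_1,\ldots,S_r\) be measurable subsets of \(E.\) Then \(M_{\rm par}(S_1),\ldots,M_{\rm par}(S_r)\) are associated. If the sets are pairwise disjoint, then \(M_{\rm str}(S_1),\ldots,M_{\rm str}(S_r)\) are negatively associated.
\end{Theorem}

\subsection*{Comparisons between groups}
We return to \(X_1,\ldots,X_n\) and allow several variables on each side of a comparison. A \emph{group comparison} is a pair \(\sigma=(B,C)\) of disjoint nonempty subsets of \([n],\) and its event is
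\[
A_\sigma:=\left\{\max_{i\in B}X_i>\max_{i\in C}X_i\right\}.
\]
For fixed weights, pairwise correlations no longer decide association. Take four i.i.d.\ variables and compare each of \(\{1,2\},\{1,3\},\{1,4\}\) with its complement. The three events are pairwise independent, but the first has covariance \(-1/8\) with the union of the other two. The principle is restored if we ask for it to hold for all weights.

We say that \((B,C)\) and \((B',C')\) are \emph{aligned} if the following two conditions hold:\\
\((c1)\) If \(B\cap C'\neq\emptyset,\) then \(C\subseteq C'\) or \(B'\subseteq B.\)\\
\((c2)\) If \(B'\cap C\neq\emptyset,\) then \(C'\subseteq C\) or \(B\subseteq B'.\)

\begin{Theorem}\label{thm_group}
For two families \(\mathcal{S},\mathcal{T}\) of group comparisons, the following are equivalent.
\begin{itemize}
\item[(i)] For all positive weights and all \(\sigma\in\mathcal{S},\) \(\tau\in\mathcal{T},\) we have \(\PP(A_\sigma\cap A_\tau)\geq\PP(A_\sigma)\PP(A_\tau).\)
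\item[(ii)] Every member of \(\mathcal{S}\) is aligned with every member of \(\mathcal{T}.\)
\item[(iii)] For all positive weights, every increasing function of \(\{\ind(A_\sigma)\}_{\sigma\in\mathcal{S}}\) has nonnegative covariance with every increasing function of \(\{\ind(A_\tau)\}_{\tau\in\mathcal{T}}.\)
\end{itemize}
\end{Theorem}

The ranking of \(X_1,\ldots,X_n\) follows the Luce model, so Theorem~\ref{thm_group} is a correlation inequality for that model. It also applies to the stationary laws of hyperplane walks (Brown and Diaconis (1998); see also Chatterjee, Diaconis and Kim (2023)). There the side of a hyperplane is decided by the first face, in an i.i.d.\ sequence of faces, that is not contained in it, and this is a comparison between two groups of faces.

Section~\ref{pfs1} contains the two lemmas used throughout, followed by the proofs of Theorems~\ref{thm_main} and~\ref{thm_class} and Corollary~\ref{cor_lin}. Theorems~\ref{thm_val} and~\ref{thm_group} are proved in Section~\ref{pfs2}.

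\section{Proof of Theorems~\ref{thm_main} and~\ref{thm_class}}\label{pfs1}
We first express a general covariance in terms of transpositions in an i.i.d.\ sequence. We then show that, for records, each of these transpositions acts with a definite sign.

Let \(\nu\) be a probability measure on a measurable space \(E,\) whose points we call letters. Finite or infinite sequences of letters are called words, and juxtaposition denotes concatenation. Let \(Z=Z_1Z_2\cdots\) be an infinite word with i.i.d.\ letters of law \(\nu.\)

For integers \(m,k\geq0,\) the symbols \(\PP_{m,k}\) and \(\EE_{m,k}\) refer to a word \(\gamma\) of length \(m,\) a word \(\alpha\) of length \(k,\) two letters \(x,y\) and an infinite word \(\beta,\) where all the letters involved are independent with law \(\nu.\) For functions \(\phi,\psi\) of an infinite word, put
\[
\Delta\phi:=\phi(\gamma x\alpha y\beta)-\phi(\gamma y\alpha x\beta),\qquad
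\delta\psi:=\psi(\alpha xy\beta)-\psi(\alpha yx\beta).
\]
Both quantities change sign when \(x\) and \(y\) are interchanged.

\begin{Lemma}\label{lem_ins}
For all bounded measurable \(\phi,\psi:E^{\mathbb{N}}\to\mathbb{R},\)
\begin{equation}\label{ins}
\cov(\phi(Z),\psi(Z))=\frac12\sum_{m\geq0}\left(\sum_{k\geq0}\EE_{m,k}\left[\Delta\phi\;\delta\psi\right]\right),
\end{equation}
and each series converges.
\end{Lemma}

The first step of the proof is the familiar interpolation of a covariance along a Markov chain. For finite \(E,\) the chain induces the move-to-front chain on rankings. Markov chains were used to prove association by Harris (1977), and Fulman (2004) used a chain of move-to-front type to study descents. The second step moves an inserted letter along the word. It plays the role that resampling of coordinates plays in the covariance identity of Chatterjee (2008).

\medskip
\emph{Proof of Lemma~\ref{lem_ins}}: For a bounded measurable \(h,\) let
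\[
\varepsilon_m(h):=\EE\bigl|h(Z)-\EE[h(Z)\mid Z_1,\ldots,Z_m]\bigr|.
\]
By martingale convergence, \(\varepsilon_m(h)\to0\) as \(m\to\infty.\) Take \(\gamma\) of length \(m\) and \(x\) as above, independent of \(Z,\) and set \(a_m:=\EE[\phi(\gamma Z)\psi(Z)].\) Then \(a_0=\EE[\phi(Z)\psi(Z)].\) Replacing \(\phi(\gamma Z)\) by its conditional expectation given \(\gamma\) shows that
\[
|a_m-\EE\phi(Z)\,\EE\psi(Z)|\leq\varepsilon_m(\phi)\sup|\psi|.
\]
Hence
\begin{equation}\label{outer}
\cov(\phi(Z),\psi(Z))=\sum_{m\geq0}(a_m-a_{m+1}).
\end{equation}
The word \(xZ\) has the same law as \(Z\) and the word \(\gamma x\) has length \(m+1,\) so
\[
a_m-a_{m+1}=\EE\left[\phi(\gamma xZ)\bigl(\psi(xZ)-\psi(Z)\bigr)\right].
\]

Let \(Z^{(k)}:=Z_1\cdots Z_k\,x\,Z_{k+1}Z_{k+2}\cdots,\) so that \(Z^{(0)}=xZ.\) The words \(Z^{(k)}\) and \(Z\) have the same law and the same first \(k\) letters. Therefore \(\EE|\psi(Z^{(k)})-\psi(Z)|\leq2\varepsilon_k(\psi)\to0,\) and
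\begin{equation}\label{inner}
a_m-a_{m+1}=\sum_{k\geq0}\EE\left[\phi(\gamma xZ)\bigl(\psi(Z^{(k)})-\psi(Z^{(k+1)})\bigr)\right].
\end{equation}
In the term with index \(k,\) write \(Z=\alpha y\beta\) with \(\alpha\) of length \(k.\) Then \(Z^{(k)}=\alpha xy\beta\) and \(Z^{(k+1)}=\alpha yx\beta,\) so the term equals \(\EE_{m,k}[\phi(\gamma x\alpha y\beta)\,\delta\psi].\) Interchanging \(x\) and \(y\) shows that it also equals \(-\EE_{m,k}[\phi(\gamma y\alpha x\beta)\,\delta\psi].\) The average of these two expressions is \(\frac12\EE_{m,k}[\Delta\phi\,\delta\psi],\) and (\ref{ins}) follows from (\ref{outer}) and (\ref{inner}).\qed

Suppose now that each letter \(z\in E\) has a comparison set \(\cC(z)\subseteq E\setminus\{z\},\) and let \(\cN(z)=\cC(z)\cup\{z\}.\) Attracting and repelling pairs of letters are defined exactly as in Section~\ref{intro}. For an infinite word \(w,\) let
\begin{equation}\label{xi_def}
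\Xi(w):=\{z\in E: w \text{ has a letter in } \cN(z), \text{ and the first such letter is } z\}.
\end{equation}
We give names to the four sets that correspond to the words in (\ref{ins}):
\[
U:=\Xi(\gamma x\alpha y\beta),\quad U':=\Xi(\gamma y\alpha x\beta),\quad
V:=\Xi(\alpha xy\beta),\quad V':=\Xi(\alpha yx\beta).
\]
Interchanging \(x\) and \(y\) interchanges \(U\) with \(U'\) and \(V\) with \(V'.\) The next statement is deterministic.

\begin{Lemma}\label{lem_sign}
We have \(V\setminus V'\subseteq\{x\}.\) If \(x\in V\setminus V',\) then \(\alpha\) has no letter in \(\cN(x),\) and
\begin{itemize}
\item[(i)] \((z,x)\) is attracting for every \(z\in U\setminus U';\)
\item[(ii)] \((z,x)\) is repelling for every \(z\in U'\setminus U.\)
\end{itemize}
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_sign}}: If \(z\in V\setminus V',\) then the first letter in \(\cN(z)\) differs between \(\alpha xy\beta\) and \(\alpha yx\beta.\) This is possible only if \(\alpha\) has no letter in \(\cN(z)\) and \(x,y\) are distinct members of \(\cN(z).\) Since \(z\in V,\) we get \(z=x.\) So \(V\setminus V'\subseteq\{x\},\) and \(x\in V\setminus V'\) implies that
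\begin{equation}\label{piv}
y\in\cC(x)\quad\text{and}\quad \alpha \text{ has no letter in } \cN(x).
\end{equation}

Assume (\ref{piv}) and let \(z\) belong to exactly one of \(U\) and \(U'.\) Then \(\gamma\) has no letter in \(\cN(z),\) and at least one of \(x,y\) lies in \(\cN(z).\) Membership of \(z\) in \(U\) and in \(U'\) is therefore decided by the finite words \(x\alpha y\) and \(y\alpha x,\) respectively.

For (i), suppose that the first letter in \(\cN(z)\) is \(z\) for \(x\alpha y\) but not for \(y\alpha x.\) Then \(x\notin\cC(z)\) and \(y\neq z.\) If \(z=x,\) the pair is attracting because \(\cC(x)\) contains \(y.\) If \(z\neq x,\) then \(x\notin\cN(z).\) This forces \(y\in\cC(z),\) so \(y\in\cC(z)\cap\cC(x).\) Also \(z,\) being neither \(x\) nor \(y,\) is a letter of \(\alpha,\) and so \(z\notin\cC(x)\) by (\ref{piv}). Thus \((z,x)\) is attracting.

For (ii), suppose that the first letter in \(\cN(z)\) is \(z\) for \(y\alpha x\) but not for \(x\alpha y.\) Then \(y\notin\cC(z)\) and \(x\neq z.\) If \(x\in\cC(z),\) the pair is repelling because \(y\in\cC(x)\setminus\cC(z).\) Otherwise \(x\notin\cN(z).\) This forces \(y=z,\) so \(z\in\cC(x).\) Since \(z\notin U,\) the word \(\alpha\) contains a letter of \(\cC(z),\) and by (\ref{piv}) that letter is not in \(\cC(x).\) Thus \(\cC(z)\not\subseteq\cC(x)\) and \((z,x)\) is repelling.\qed

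To apply these lemmas to \(X_1,\ldots,X_n,\) take \(E=[n]\) and \(\nu(i)=\lambda_i/\lambda([n]).\) Since \(F\) is continuous, the variables \(-\log F(X_i)\) are independent exponentials with rates \(\lambda_i.\) They have the joint law of the first arrival times of independent Poisson processes with these rates, and the successive labels in the superposition of those processes are i.i.d.\ with law \(\nu.\) Hence the list of indices in decreasing order of \(X_i\) has the same law as the list of letters in order of first appearance in \(Z.\) In particular,
\begin{equation}\label{law}
\cR \text{ has the same law as } \Xi(Z).
\end{equation}

This description also gives the pairwise covariances. Let \(\sigma=(B,C)\) and \(\tau=(B',C')\) be group comparisons, and let \(K=B\cup C\cup B'\cup C'.\) Put \(p=1-q=\lambda(B)/\lambda(B\cup C)\) and \(p'=1-q'=\lambda(B')/\lambda(B'\cup C').\) The event \(A_\sigma\) corresponds to the event that the first letter of \(Z\) in \(B\cup C\) lies in \(B,\) and it has probability \(p.\) Condition on the first letter \(v\) of \(Z\) in \(K.\) Then \(\PP(A_\sigma\mid v)-p\) equals \(q\) if \(v\in B,\) equals \(-p\) if \(v\in C,\) and is zero otherwise, and similarly for \(\tau.\) The conditional covariance is zero, because \(v\) determines at least one of the two events. Therefore
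\begin{equation}\label{pair}
\begin{split}
\lambda(K)\cov(\ind(A_\sigma),\ind(A_\tau))={}&\lambda(B\cap B')\,qq'+\lambda(C\cap C')\,pp'\\
&-\lambda(B\cap C')\,qp'-\lambda(C\cap B')\,pq'.
\end{split}
\end{equation}
The argument remains valid if \(C\) or \(C'\) is empty, with \(\max\emptyset=-\infty.\)

\medskip
\emph{Proof of Theorem~\ref{thm_main}}: Let \(s(i,j)\) be \(1,\) \(-1\) or \(0\) according as \((i,j)\) is attracting, repelling or neutral. We apply Lemma~\ref{lem_ins} with \(\phi=f\circ\Xi\) and \(\psi=g\circ\Xi,\) so that \(\Delta\phi=f(U)-f(U')\) and \(\delta\psi=g(V)-g(V').\)

By Lemma~\ref{lem_sign} and symmetry, \(V\setminus V'\subseteq\{x\}\) and \(V'\setminus V\subseteq\{y\}.\) With \(W:=V\cap V',\) this gives
\[
\delta\psi=\ind(x\in V\setminus V')\,D_xg(W)-\ind(y\in V'\setminus V)\,D_yg(W).
\]
Interchanging \(x\) and \(y\) fixes \(W\) and changes the sign of \(\Delta\phi.\) So the two terms contribute equally to \(\EE_{m,k}[\Delta\phi\,\delta\psi],\) and (\ref{ins}) and (\ref{law}) yield
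\begin{equation}\label{half}
\cov(f(\cR),g(\cR))=\sum_{m\geq0}\sum_{k\geq0}\EE_{m,k}\left[\ind(x\in V\setminus V')\bigl(f(U)-f(U')\bigr)D_xg(W)\right].
\end{equation}

We pass from \(U'\) to \(U\) one index at a time. Let \(U_i:=(U\cap[i])\cup(U'\setminus[i]),\) so that \(U_0=U'\) and \(U_n=U.\) Then
\begin{equation}\label{tele}
f(U)-f(U')=\sum_{i=1}^n\bigl(\ind(i\in U)-\ind(i\in U')\bigr)D_if(U_i).
\end{equation}
Let \(H_{ij}\) be the event that \(x=j,\) that \(j\in V\setminus V',\) and that \(i\) belongs to exactly one of \(U\) and \(U'.\) By Lemma~\ref{lem_sign},
\begin{equation}\label{sgn}
\ind(i\in U)-\ind(i\in U')=s(i,j)\quad\text{on } H_{ij}.
\end{equation}
On \(H_{ij},\) the letter \(i\) does not occur in \(\gamma\) and the letter \(j\) does not occur in \(\alpha.\) Hence \(\PP_{m,k}(H_{ij})\leq(1-\nu(i))^m(1-\nu(j))^k,\) and
\[
\mu_{ij}(S,T):=\sum_{m,k\geq0}\PP_{m,k}\bigl(H_{ij}\cap\{U_i=S\}\cap\{W=T\}\bigr)
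\]
defines a finite nonnegative measure on pairs of subsets of \([n].\) It depends only on the comparison sets and the weights. Substituting (\ref{tele}) and (\ref{sgn}) into (\ref{half}) and rearranging the absolutely convergent series, we get
\begin{equation}\label{meas}
\cov(f(\cR),g(\cR))=\sum_{i,j}s(i,j)\sum_{S,T}\mu_{ij}(S,T)\,D_if(S)\,D_jg(T).
\end{equation}

It remains to identify the total mass \(|\mu_{ij}|.\) Fix \(i,j\) and take \(f(S)=\ind(i\in S)\) and \(g(T)=\ind(j\in T)\) in (\ref{meas}). Only the term \((i,j)\) survives, and we obtain \(\Gamma_{ij}=s(i,j)|\mu_{ij}|.\) Let \((\xi_{ij},\zeta_{ij})\) have law \(\mu_{ij}/|\mu_{ij}|\) if \(|\mu_{ij}|>0,\) and let both sets be empty otherwise. Then (\ref{meas}) is (\ref{main}).

Finally, we check that the signs are strict. The variance \(\Gamma_{ii}=p_i(1-p_i)\) is positive exactly when \(\cC(i)\neq\emptyset,\) that is, when \((i,i)\) is attracting. If \(i\in\cC(j)\) and \(j\in\cC(i),\) the pair is repelling and the two events are disjoint, so \(\Gamma_{ij}=-p_ip_j<0.\) For the other pairs with \(i\neq j,\) use (\ref{pair}) with \(\sigma=(\{i\},\cC(i))\) and \(\tau=(\{j\},\cC(j)).\) Since \(\lambda_i(1-p_i)=p_i\lambda(\cC(i)),\) we find
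\[
\Gamma_{ij}=\frac{p_ip_j}{\lambda(\cN(i)\cup\cN(j))}\times
\begin{cases}
\phantom{-}\lambda(\cC(i)\cap\cC(j)) & \text{if } i\notin\cC(j),\ j\notin\cC(i),\\
-\lambda(\cC(i)\setminus\cC(j)) & \text{if } i\in\cC(j),\ j\notin\cC(i),
\end{cases}
\]
and the remaining case is symmetric. In every case the sign of \(\Gamma_{ij}\) is \(s(i,j).\)\qed

\emph{Proof of Theorem~\ref{thm_class}}: Apply (\ref{main}) to \(f(\cdot\cap S)\) and \(g(\cdot\cap T).\) Only terms with \(i\in S\) and \(j\in T\) can be nonzero, and for increasing \(f,g\) every expectation in the sum is nonnegative. This proves (\ref{corr}) and its reverse. If all these \(\Gamma_{ij}\) vanish, the covariance is zero for all \(f\) and \(g,\) increasing or not. This is independence, and (i) follows.

Condition \((b1)\) says that no pair in \(\cI\) is repelling. By Theorem~\ref{thm_main}, it is equivalent to \(\Gamma_{ij}\geq0\) for all \(i,j\in\cI.\) This is necessary for association, and it is sufficient by (i) with \(S=T=\cI.\) In the same way, \((b2)\) is equivalent to \(\Gamma_{ij}\leq0\) for all distinct \(i,j\in\cI.\) This is necessary for negative association, and it is sufficient by (i) applied to disjoint \(S,T\subseteq\cI.\) If both conditions hold, then by (i) each \(A_i,\) \(i\in\cI,\) is independent of \(\cR\cap(\cI\setminus\{i\}),\) so the events are mutually independent. Conversely, independence makes \(\Gamma_{ij}=0\) for all distinct \(i,j\in\cI,\) which gives both conditions.\qed

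\emph{Proof of Corollary~\ref{cor_lin}}: Take equal weights and \(\cC(j)=\{i:i\prec j\}.\) Then \((b1)\) holds with \(\cI=[n].\) The ranks of \(X_1,\ldots,X_n\) form a uniform permutation, so \(\PP(S\subseteq\cR)=e_S/n!.\) The events \(\{S\subseteq\cR\}\) and \(\{T\subseteq\cR\}\) are increasing, and Theorem~\ref{thm_class} gives the result.\qed

\section{Proof of Theorems~\ref{thm_val} and~\ref{thm_group}}\label{pfs2}
Both proofs use the following consequence of Lemma~\ref{lem_ins}. Suppose that for all words \(\gamma,\alpha,\beta\) and all letters \(x,y,\)
\begin{equation}\label{crit}
\delta\psi>0\quad\text{implies}\quad\Delta\phi\geq0.
\end{equation}
Interchanging \(x\) and \(y\) shows that \(\delta\psi<0\) implies \(\Delta\phi\leq0.\) So every term in (\ref{ins}) is nonnegative, and \(\cov(\phi(Z),\psi(Z))\geq0.\)

\medskip
\emph{Proof of Theorem~\ref{thm_val}}: Let \(\nu\) be the law of \(Z_1.\) For Pareto records take \(\cC(z)=\{u: z\prec u\},\) and for strong records take \(\cC(z)=\{u:u\not\preceq z\}.\) In both cases \(Z_t\) is a record if and only if no earlier letter lies in \(\cN(Z_t).\) The record values are therefore distinct and form the set \(\Xi(Z)\) of (\ref{xi_def}). For measurable \(S,\) the count
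\[
\#(\Xi(w)\cap S)=\sum_{t\geq1}\ind(w_t\in S)\prod_{s<t}\ind(w_s\notin\cN(w_t))
\]
is a measurable function of \(w.\) Here we use that the graph of \(\prec\) is also measurable, since the diagonal is the intersection of the graph of \(\preceq\) with its transpose.

Let \(\phi\) and \(\psi\) be bounded increasing functions of the counts in two subfamilies of \(S_1,\ldots,S_r,\) and let \(S\) and \(T\) be the unions of the respective subfamilies. Suppose that \(\delta\psi>0.\) Then \(V\cap T\) is not contained in \(V'.\) By Lemma~\ref{lem_sign}, this means that \(x\in T\) and \(x\in V\setminus V'.\)

For Pareto records, \(u\in\cC(z)\) implies \(\cC(u)\subseteq\cC(z),\) so no pair is repelling. Part (ii) of Lemma~\ref{lem_sign} gives \(U'\subseteq U,\) and hence \(\Delta\phi\geq0.\) Thus (\ref{crit}) holds and the counts are associated.

For strong records, take the two subfamilies to be disjoint, so that \(S\cap T=\emptyset.\) If \(u\neq z,\) antisymmetry gives \(u\in\cC(z)\) or \(z\in\cC(u),\) so no pair of distinct letters is attracting. Part (i) of Lemma~\ref{lem_sign} gives \(U\setminus U'\subseteq\{x\}.\) Since \(x\notin S,\) we have \(U\cap S\subseteq U',\) and hence \(\Delta\phi\leq0.\) Thus (\ref{crit}) holds with \(-\phi\) in place of \(\phi,\) and the counts are negatively associated.\qed

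\emph{Proof of Theorem~\ref{thm_group}}: Statement (i) is a special case of (iii).

To see that (i) implies (ii), suppose that \(\sigma=(B,C)\in\mathcal{S}\) and \(\tau=(B',C')\in\mathcal{T}\) are not aligned. By symmetry we may assume that \((c1)\) fails. Choose one index from each of the nonempty sets \(B\cap C',\) \(C\setminus C'\) and \(B'\setminus B;\) the last two may coincide. Give the chosen indices weight \(1\) and all other indices weight \(\varepsilon.\) None of the chosen indices lies in \(B\cap B'\) or in \(C\cap C',\) so the first two terms on the right of (\ref{pair}) tend to zero with \(\varepsilon.\) On the other hand \(\lambda(B\cap C')\geq1,\) and the limits of \(q\) and \(p'\) are at least \(1/3.\) The covariance is therefore negative for small \(\varepsilon,\) and (i) fails.

To see that (ii) implies (iii), fix the weights and use the word \(Z\) over \(E=[n]\) from Section~\ref{pfs1}. For \(\sigma=(B,C),\) let \(\eta_\sigma(w)=1\) if \(w\) has a letter in \(B\cup C\) and the first such letter is in \(B,\) and let \(\eta_\sigma(w)=0\) otherwise. The variables \(\eta_\sigma(Z)\) have the same joint law as the indicators \(\ind(A_\sigma).\) Let \(\phi\) and \(\psi\) be increasing functions of \(\{\eta_\sigma\}_{\sigma\in\mathcal{S}}\) and \(\{\eta_\tau\}_{\tau\in\mathcal{T}},\) respectively. It suffices to verify (\ref{crit}).

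If \(\delta\psi>0,\) then some \(\tau=(B',C')\in\mathcal{T}\) has \(\eta_\tau(\alpha xy\beta)=1\) and \(\eta_\tau(\alpha yx\beta)=0.\) This means that
\begin{equation}\label{piv2}
x\in B',\qquad y\in C',\qquad \alpha\text{ has no letter in } B'\cup C'.
\end{equation}
Suppose that \(\Delta\phi<0.\) Then some \(\sigma=(B,C)\in\mathcal{S}\) has \(\eta_\sigma(\gamma x\alpha y\beta)=0\) and \(\eta_\sigma(\gamma y\alpha x\beta)=1.\) So \(\gamma\) has no letter in \(B\cup C,\) and at least one of \(x,y\) lies in \(B\cup C.\) Let \(u\) and \(v\) be the first letters in \(B\cup C\) of \(x\alpha y\) and of \(y\alpha x,\) respectively. Then \(u\in C\) and \(v\in B,\) which gives \(x\notin B\) and \(y\notin C.\) Consequently \(B'\not\subseteq B\) and \(C'\not\subseteq C,\) and either \(y\in B\) or \(x\in C.\)

If \(y\in B,\) then \((c1)\) gives \(C\subseteq C',\) so \(u\in C'.\) By (\ref{piv2}), the only letter of \(x\alpha y\) in \(C'\) is \(y.\) Hence \(u=y\in B,\) a contradiction. If \(x\in C,\) then \((c2)\) gives \(B\subseteq B',\) so \(v\in B'.\) By (\ref{piv2}) we get \(v=x\in C,\) again a contradiction. Therefore \(\Delta\phi\geq0,\) which proves (\ref{crit}).\qed

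\end{document}
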